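# ON TIES IN GROUPING FOR MAXIMUM HOMOGENEITY

Claude

*Autonomous unpublished manuscript*

When $K$ weighted numbers are divided into $G$ groups by least squares, which partitions can tie for the minimum, and how many? For distinct numbers and no side conditions, the possible sets of solutions are determined completely. They do not depend on the weights, and for fixed $G$ the largest has size asymptotic to an explicit multiple of $K^{\lfloor G/2\rfloor}$. When the groups must follow a prescribed order and the fit is not perfect, the same power of $K$ is an upper bound, apart from a power of the inverse Ackermann function.

## 1. INTRODUCTION

A grouping found by least squares is usually reported as though it were the only one. Fisher [5] twice cautions that his program prints a single solution where there may be several. How much can be missed in this way? The question bears on sensitivity as well, for when the fit is not perfect the tied partitions are exactly the answers that arbitrarily small errors in the data can produce (Section 5).

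Let elements $1,\dots,K$, where $K\ge2$, have positive weights $w_i$ and values $a_i$. For a partition into nonempty groups put

$$D=\sum_{i=1}^K w_i(a_i-\bar a_i)^2, \tag{1}$$

where $\bar a_i$ is the weighted mean of the group containing $i$. A *solution* is an admissible partition into $G$ groups with least $D$. As in [5], two problems are considered. In the *unrestricted problem* every partition is admissible. In the *restricted problem* the values come in an arbitrary prescribed order, and only *contiguous* partitions, whose groups consist of consecutive elements, are admissible.

Section 2 characterizes the solution sets of the unrestricted problem with distinct values. Section 3 finds the greatest number of solutions, with its leading constant for fixed $G$. Section 4 bounds the number in the restricted problem when the least $D$ is positive. In both problems the exponent is $\lfloor G/2\rfloor$, against $G-1$ for the number of contiguous partitions.

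Uniqueness has been studied for continuous distributions, where a log-concave density is sufficient [10]. For sorted discrete data the sums of squares obey a quadrangle inequality [14], [6], and in consequence the least $D$ is convex in $G$ [3], [2]. Recent algorithms use these facts to find extreme solutions and to exchange parts of two solutions [13], [4]. Our necessary conditions follow quickly from the same facts, as does an upper bound of the right order for the unrestricted problem. The results believed to be new are the sufficiency of the conditions, the uniqueness of the most heavily tied data, the sharp counts, and the bound for the restricted problem, where the quadrangle inequality fails.

## 2. THE UNRESTRICTED PROBLEM

In this section and the next, $a_1<\dots<a_K$. Every solution is then contiguous [5, Appendix]. Write $(i,j)$, where $0\le i<j\le K$, for the group of elements $i+1,\dots,j$. Let $\bar a(i,j)$ be its mean and $c(i,j)$ its contribution to $D$. The points of division of a partition are its *cuts*.

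A set $E$ of groups is *unnested* if it contains no two groups $(i,j)$ and $(i',j')$ with $i<i'<j'<j$. (In graph theory such a set is called a queue [8].) A partition is *drawn from* $E$ if all its groups belong to $E$.

> *Characterization Theorem:* Fix any positive weights and $1\le G\le K$. Let $\mathcal P$ be a nonempty family of contiguous partitions into $G$ groups, and let $E$ be the set of groups occurring in its members. Then $\mathcal P$ is the set of all solutions for some values $a_1<\dots<a_K$ if and only if
>
> (a) $E$ is unnested, and
>
> (b) every partition into $G$ groups drawn from $E$ belongs to $\mathcal P$.

The largest unnested sets are easily described. A *staircase* is a sequence of $2K-1$ groups leading from $(0,1)$ to $(K-1,K)$, each obtained from the last by raising one of its ends by one. A staircase is unnested. Conversely, the members of an unnested set can be listed so that both ends are nondecreasing. The list can then be filled out to a staircase by raising first the right end and then the left end between successive members. Staircases are ballot paths, and their number is the Catalan number $\frac1K\binom{2K-2}{K-1}$.

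The sufficiency of (a) and (b) comes from the following statement, in which the number of groups is left free and each group is charged one unit.

> *Realization Theorem:* Fix any positive weights. Let $E$ be an unnested set from which at least one partition can be drawn. There are values $a_1<\dots<a_K$ such that, among contiguous partitions into any number $H$ of groups, those minimizing $D+H$ are exactly those drawn from $E$. If $E$ is a staircase, these values are unique apart from an added constant.

Thus, whatever the weights, each staircase determines one set of data. Table 1 gives the five cases with four equal weights. The first row is equal spacing. The last is a multiple of the maximin contrast of Abelson and Tukey [1], for which all contiguous divisions into two groups are equally good.

**TABLE 1. THE MOST HEAVILY TIED DATA FOR FOUR ELEMENTS OF UNIT WEIGHT**

| Staircase, with $(i,j)$ written $ij$ | $a_2-a_1$ | $a_3-a_2$ | $a_4-a_3$ |
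|---|---|---|---|
| 01, 02, 12, 13, 23, 24, 34 | $\sqrt2$ | $\sqrt2$ | $\sqrt2$ |
| 01, 02, 03, 13, 23, 24, 34 | $\sqrt{2/3}$ | $\sqrt{2/3}$ | $\sqrt2$ |
| 01, 02, 12, 13, 14, 24, 34 | $\sqrt2$ | $\sqrt{2/3}$ | $\sqrt{2/3}$ |
| 01, 02, 03, 13, 14, 24, 34 | $\sqrt6-\sqrt2$ | $2\sqrt2-\sqrt6$ | $\sqrt6-\sqrt2$ |
| 01, 02, 03, 04, 14, 24, 34 | $\sqrt3-1$ | $2-\sqrt3$ | $\sqrt3-1$ |

The Realization Theorem is proved in the Appendix. Given (a), it supplies values whose solutions are exactly the partitions into $G$ groups drawn from $E$. By (b) these form $\mathcal P$.

For necessity we need the quadrangle inequality in strict form:

$$c(i,j')+c(i',j)<c(i,j)+c(i',j')\qquad(i<i'<j'<j). \tag{2}$$

The usual argument [6] gives this. Put $\mu=\bar a(i,j)$ and $\nu=\bar a(i',j')$, and suppose by symmetry that $\nu\le\mu$. Measure the group $(i,j')$ about $\nu$ and the group $(i',j)$ about $\mu$. The total differs from the right side of (2) only in that the elements of $(i,i')$ are measured about $\nu$ instead of $\mu$, which is no farther from them. The left side is strictly less than this total, because $\nu$ is not the mean of $(i,j')$.

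Under the quadrangle inequality the least $D$ is a convex function of the number of groups ([3]; see [4, Lemma 3.5]). Hence there is a $\lambda$ such that the solutions with $G$ groups minimize $D+\lambda H$ among all contiguous partitions. Let $f(j)$ be the minimum of $D+\lambda H$ for the first $j$ elements, with $f(0)=0$. Then

$$f(j)-f(i)\le c(i,j)+\lambda \tag{3}$$

for every group. Summing over the groups of a partition shows that it minimizes $D+\lambda H$ exactly when each of its groups gives equality in (3). All members of $E$ therefore give equality, and (b) follows. If two members were nested, adding (3) for $(i,j')$ and for $(i',j)$ would contradict (2). This proves (a).

## 3. THE NUMBER OF SOLUTIONS

Let $M(K,G)$ be the greatest number of solutions of an unrestricted problem with $K$ distinct values and given weights. By Section 2 it is the greatest number of partitions into $G$ groups that can be drawn from one staircase. In particular it is the same for all weights.

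> *Counting Theorem:* For fixed $G\ge2$ put $m=\lfloor G/2\rfloor$ and $t=\lceil G/2\rceil$. As $K\to\infty$,
> $$M(K,G)=\binom tm\Big(\frac Kt\Big)^m+O(K^{m-1}). \tag{4}$$
> For $K\ge4$, $M(K,2)=M(K,3)=K-1$. For every $K$,
> $$F_{K+1}/K\le\max_G M(K,G)\le F_{K+1}, \tag{5}$$
> where $F_1=F_2=1,\ F_3=2,\dots$ are the Fibonacci numbers.

For $G=4,5,6,7$ the leading terms are $K^2/4$, $K^2/3$, $K^3/27$ and $K^3/16$. In a problem of the size of Fisher's Atlanta example ($K=10$, $G=3$), nine of the 36 contiguous partitions can tie, and no more. At the size of his lake example ($K=96$, $G=10$), the next construction gives $19\cdot18^4=1{,}994{,}544$ solutions.

*The lower bound in (4).* Divide the elements into $t$ consecutive blocks of nearly equal size. Let $E$ consist of all initial and final segments of the blocks, the whole blocks included. This set is unnested. Choose $m$ blocks and cut each once, at any place. The result has $t+m=G$ groups and is drawn from $E$. The number of choices is as in (4).

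*The upper bound in (4).* Fix a staircase. Mark a member R or L according as it arises from its predecessor by raising the right or the left end, and mark $(0,1)$ with R. For $1\le x\le K$ exactly one R-member ends at $x$. For $1\le x<K$ exactly one L-member begins at $x$, and the union of the two is called the *span* of $x$.

The marks of a partition drawn from the staircase form a word beginning with R. Call a cut a *peak* if it has an R-group on its left and an L-group on its right. Different peaks have disjoint spans, so there are at most $m$ peaks.

The word and the positions of the peaks determine the partition. Each maximal string of R's ends at a peak or at $K$, and its groups are recovered from right to left. Each maximal string of L's begins at a peak and is recovered from left to right. Hence at most $2^GK^{m-1}$ partitions have fewer than $m$ peaks.

If there are $m$ peaks, their spans cover all the elements when $G$ is even, and all but one group of the partition when $G$ is odd. The set $X$ of peaks then determines the partition. The number of these partitions is $\Phi(1,\dots,1)$, where

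$$\Phi(z_1,\dots,z_{K-1})=\sum_X\prod_{x\in X}z_x$$

and the sum runs over the sets of $m$ peaks that occur. We may assume that some do.

We use the shifting argument of Motzkin and Straus [12]. Maximize $\Phi$ over $z\ge0$ with sum $K-1$, and take a maximizer whose support $Z$ is as small as possible. Any two members of $Z$ lie in a common $X\subseteq Z$. Otherwise $\Phi$ would be linear as weight is shifted between them, and one could be removed without loss. Thus the members of $Z$ have pairwise disjoint spans.

Fix one $X\subseteq Z$. If $G$ is even there is no room for another span, so $Z=X$. If $G$ is odd, any further span lies in the one remaining group. That group cannot contain two disjoint spans, since the L-member of the left span would then lie strictly inside it. In either case $|Z|\le t$. By Maclaurin's inequality for elementary symmetric functions, $\Phi\le\binom tm((K-1)/t)^m$. This proves (4).

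*Two and three groups.* For $G=2$ the construction with one block ties all $K-1$ partitions. For $G=3$ a solution is determined by its middle group $(x,y)$. Let $h$ be the greatest first cut of a solution. No middle group lies strictly inside $(0,h)$, so $1\le x\le h\le y\le K-1$. Different members of an unnested set have different sums $x+y$, and only $K-1$ sums are available. For $K\ge4$ the bound is attained by the middle groups $(1,2),\dots,(1,K-1),(2,K-1)$, which together with their outer groups form an unnested set.

*Proof of (5).* In a given staircase let the members ending at $j$ be $(i,j)$ for $l_j\le i\le h_j$. Then $l_1=0$ and $l_{j+1}=h_j<j$. Let $N_j$ count the partitions of the first $j$ elements, into any number of groups, drawn from the staircase. Thus $N_0=1$ and $N_j=\sum_{i=l_j}^{h_j}N_i$. Summing over $j$ gives

$$\sum_{j=1}^nN_j=T_n+\sum_{i=1}^{h_n}N_i,\qquad\text{where }T_n=\sum_{j=1}^nN_{l_j}.$$

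Hence $N_n\le T_n$. Put $T_0=1$, and note that $T_1=1$ and that $T$ is nondecreasing. For $n\ge2$ we have $l_n\le n-2$, so

$$T_n=T_{n-1}+N_{l_n}\le T_{n-1}+T_{n-2}.$$

Therefore $N_K\le F_{K+1}$. The staircase of all groups of one or two elements has $N_K=F_{K+1}$, and some $G$ accounts for at least a fraction $1/K$ of these partitions.

## 4. THE RESTRICTED PROBLEM

When the values are not in increasing order, solutions can be nested. With unit weights the series $0,1,0,1,0$ has three solutions for $G=3$:

$$0\mid1\mid0\,1\,0,\qquad 0\mid1\,0\,1\mid0,\qquad 0\,1\,0\mid1\mid0.$$

The middle group of the first lies strictly inside the opening group of the third. The argument of Section 3 is therefore unavailable, but the exponent turns out to be the same.

Let $\Lambda(n)$ be the greatest length of a sequence on $n$ symbols with no two adjacent terms equal and no subsequence $j,k,j,k,j$ with $j\ne k$. Hart and Sharir [7] proved that $\Lambda(n)=O(n\alpha(n))$, where $\alpha$ is the inverse Ackermann function.

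> *Theorem on Ordered Data:* For any positive weights and any values, if the least $D$ of the restricted problem is positive, the number of solutions is at most
> $$\big(2K+2\Lambda(K)\big)^{\lfloor G/2\rfloor}. \tag{6}$$

Increasing values are a special case, so by (4) the bound is best possible for fixed $G$ to within a factor $O(\alpha(K)^{\lfloor G/2\rfloor})$. Some condition on $D$ is needed, since for constant data all partitions tie. The proof rests on a count for two groups, made over all initial segments of a series at once.

> *Initial Segment Lemma:* In a series of at most $K$ elements there are at most $2K+2\Lambda(K)$ pairs $(i,j)$ such that the first $j$ values are not all equal and $i$ is a best cut for dividing them into two contiguous groups.

*Proof.* Let $b_i$ be the mean of the first $i$ elements and $y_i$ the reciprocal of their total weight, so that $y_1>y_2>\cdots$. Cutting the first $j$ elements at $i$ lowers their sum of squares by $(b_i-b_j)^2/(y_i-y_j)$. Let $\gamma_j$ be the maximum of this over $i<j$. It is positive exactly when the first $j$ values are not all equal, and only such $j$ are considered. Define

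$$\varphi_j(y)=b_j+\sqrt{\gamma_j(y-y_j)}\qquad(y>y_j).$$

Then $b_i\le\varphi_j(y_i)$ for every $i<j$, with equality exactly when $i$ is a best cut and $b_i>b_j$. It is enough to bound the number of equalities by $K+\Lambda(K)$, since the best cuts with $b_i<b_j$ are counted by changing the sign of the data.

The equalities are points on the lower envelope of the curves $\varphi_j$, and we encode them in the usual way for envelopes. For each $i$ list the $j>i$ with $\varphi_j(y_i)=b_i$, in nondecreasing order of the slope $\varphi_j'(y_i)$. Join these lists in increasing order of $i$. We claim that the result has no subsequence $k,j,k,j$ with $j<k$.

Suppose it has, the four terms coming from lists $i_1\le i_2\le i_3\le i_4$. Then $i_1<i_3$ and $i_4<j$. Put $\delta=\varphi_j-\varphi_k$ on $y>y_j$. Its derivative has the sign of

$$\gamma_j\,\frac{y-y_k}{y-y_j}-\gamma_k,$$

which is strictly decreasing in $y$. So $\delta'$ has at most one zero, and can pass only from positive to negative. Now $\delta\ge0$ at $y_{i_3}$ and at $y_{i_1}$, and hence $\delta>0$ between them. But $\delta(y_{i_2})\le0$. Therefore $i_2$ equals $i_1$ or $i_3$, and $\delta(y_{i_2})=0$.

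If $i_2=i_1$, then $\delta'(y_{i_1})<0$, so $j$ precedes $k$ in list $i_1$. If $i_2=i_3$, then $\delta'(y_{i_3})>0$, so $k$ precedes $j$ in list $i_3$. Each conclusion contradicts the assumed order, and the claim is proved.

Any alternation of five terms contains the excluded subsequence. Equal adjacent terms are removed by deleting at most one term from each list. The length is thus at most $K+\Lambda(K)$. ∎

*Proof of the theorem.* Adjacent groups of a solution have different means. Otherwise they could be merged without changing $D$. Since $D>0$, some group of the resulting partition would have unequal values, and a suitable cut in it would give $G$ groups with smaller $D$.

Let a solution have cuts $0=x_0<x_1<\dots<x_G=K$. The cut $x_{2r-1}$ must be a best division of the elements between $x_{2r-2}$ and $x_{2r}$, and their values are not all equal. Apply the lemma to the series that starts after $x_{2r-2}$. Once $x_{2r-2}$ is given, there are at most $2K+2\Lambda(K)$ choices for $(x_{2r-1},x_{2r})$. The choices for $r=1,\dots,\lfloor G/2\rfloor$ fix all the cuts, which gives (6). ∎

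## 5. GENERALIZATION

Repeated values add nothing to the unrestricted problem when the least $D$ is positive. By the merging argument just given, the groups of a solution then have different means. By formula (9) below, two equal values cannot lie in different groups. Equal values may therefore be pooled into single elements, and Sections 2 and 3 apply to the pooled data.

The counts also measure sensitivity to small errors. A partition that is not a solution remains so under small changes of the data. Conversely, let $P$ be a solution of either problem with $D>0$, and let $\Pi_P$ replace each value by its group mean. In the weighted norm, $D=\|a\|^2-\|\Pi_Pa\|^2$. Use the familiar device of shrinking toward the means, $b=(1-\eta)a+\eta\Pi_Pa$ with $0<\eta<1$. For any other admissible partition $Q$ into $G$ groups,

$$\|\Pi_Qb\|\le(1-\eta)\|\Pi_Qa\|+\eta\|\Pi_Q\Pi_Pa\|<\|\Pi_Pa\|=\|\Pi_Pb\|.$$

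The middle inequality is strict because $\Pi_Pa$ is not constant on every group of $Q$. Each tied partition is thus the sole solution for data arbitrarily near $a$.

Three questions are left open. The values supplied by the Realization Theorem may be irrational, and nothing is claimed about which solution sets occur for integer data. The factor involving $\alpha(K)$ in (6) may be unnecessary. And no characterization of the solution sets has been obtained for the restricted problem.

## APPENDIX: PROOF OF THE REALIZATION THEOREM

Choose a staircase $S$ containing $E$. For given data we shall assign a price to each cut so that the desired partitions tie, and then vary the data until all prices are equal. Let the gaps $d_x=a_{x+1}-a_x$, $1\le x<K$, range over the simplex $d_x\ge0$, $\sum d_x=1$. On its boundary (2) holds weakly, by continuity.

*Prices.* Put $u_0=0$ and determine $u_1,\dots,u_{K-1}$ and $v_1,\dots,v_K$ from

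$$v_j-u_i=c(i,j)\qquad\text{for }(i,j)\in S. \tag{7}$$

Each member of the staircase brings in exactly one new unknown. (These are the dual variables of the northwest corner rule for transportation problems; compare [9].) Define the *excess* of any group and the *price* of any cut by

$$r(i,j)=c(i,j)-v_j+u_i,\qquad p_x=u_x-v_x.$$

For every contiguous partition,

$$D+\sum_{\text{cuts}}p_x=v_K+\sum_{\text{groups}}r(i,j). \tag{8}$$

All excesses are nonnegative, and when every gap is positive they are positive off $S$. To see this, let the staircase pass from left end $i$ to left end $i+1$ at right end $k_i$. By (2), the difference $r(i,j)-r(i+1,j)$ is nondecreasing in $j\ge i+2$, strictly so if all gaps are positive. It vanishes at $j=k_i$. Now fix $j$ and use the notation $l_j,h_j$ of Section 3. For $i<l_j$ we have $k_i<j$, so $r(i,j)\ge r(i+1,j)$. For $h_j\le i\le j-2$ we have $k_i>j$, so $r(i+1,j)\ge r(i,j)$. The excess thus grows as $i$ moves away from the range $l_j\le i\le h_j$, where it is zero.

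Also $p_x\ge0$, with $p_x>0$ if $d_x>0$. For $S$ has a step from some $(i,x)$ to $(i,x+1)$, and $r(x,x+1)\ge0$ gives $u_x\ge v_{x+1}$. Hence

$$p_x\ge v_{x+1}-v_x=c(i,x+1)-c(i,x),$$

which is nonnegative, and positive when $a_{x+1}>a_x$.

*Removing the unwanted groups.* Let $\varepsilon$ be $1/(8K)$ times the least of all the gaps, all the prices, and the excesses of the groups outside $S$. It is a continuous function of $d$, zero on the boundary of the simplex and positive inside. Solve (7) again with $c(i,j)-\varepsilon$ on the right for the members of $S\setminus E$. Define new excesses and prices by the same formulas as before, so that (8) still holds.

Each $u$ and $v$ changes by at most $2K\varepsilon$, so each excess and price changes by at most $4K\varepsilon$. The new excess is $0$ on $E$ and $\varepsilon$ on $S\setminus E$. Inside the simplex, therefore, all prices are positive, and the excess is positive for every group not in $E$. On the boundary nothing has changed. From now on these new quantities are used.

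*A zero gap never has the highest price.* Suppose that $d_x=0$ and that $p_x$ is the highest price. It is positive, because some gap is positive. Every cut is both a right end and a left end in $S$, so $x$ is a cut of some partition drawn from $S$. Since $\varepsilon=0$, this partition minimizes the left side of (8).

Let $A$ and $B$ be its groups on the two sides of $x$, with means $\bar a,\bar b$ and weights $W_A,W_B$. Let $a$ be the common value of elements $x$ and $x+1$. If $\bar a=\bar b=a$, removing the cut leaves $D$ unchanged and saves $p_x$, a contradiction. Otherwise assume by symmetry that $|a-\bar a|\ge|a-\bar b|$ and $a\ne\bar a$. Then $A$ has more than one element. By Fisher's transfer formula [5, Appendix], moving element $x$ from $A$ to $B$ lowers $D$ by

$$w_x\left[\frac{W_A}{W_A-w_x}(a-\bar a)^2-\frac{W_B}{W_B+w_x}(a-\bar b)^2\right]>0. \tag{9}$$

The cut moves to $x-1$, whose price is no higher. This is again a contradiction.

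*Existence.* We use the lemma of Knaster, Kuratowski and Mazurkiewicz [11], much as it is used in problems of fair division. It states that closed subsets $C_1,\dots,C_{K-1}$ of the simplex have a common point if every $d$ lies in some $C_x$ with $d_x>0$.

Let $C_x$ be the set on which $p_x$ is a highest price. These sets are closed, and the hypothesis has just been verified. At a common point all prices have the same value $\lambda$. No gap can then be zero, so the point is inside the simplex and $\lambda>0$. Equation (8) becomes

$$D+\lambda(H-1)=v_K+\sum_{\text{groups}}r(i,j),$$

and its minimizers are exactly the partitions drawn from $E$. Dividing the values by $\sqrt\lambda$ gives the required data.

*Uniqueness.* The argument combines the averaging device of the theory of rigid frameworks with a maximum principle. Let $a$ and $a'$ be two increasing sets of values for each of which all partitions drawn from $S$ have the same $D+H$. Translate $a'$ so that the two have the same weighted mean. Primes will denote quantities belonging to $a'$.

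All partitions of the first $j$ elements drawn from $S$ can be completed in the same way, so they have a common value $f(j)$ of $D+H$; put $f(0)=0$. Let $W_j,Y_j,Q_j$ be the sums of $w_k$, $w_ka_k$, $w_ka_k^2$ over $k\le j$. For $(i,j)\in S$,

$$f(j)-f(i)=1+Q_j-Q_i-\frac{(Y_j-Y_i)^2}{W_j-W_i}.$$

Subtract the same equation for $a'$, and put

$$s_j=Y_j-Y_j',\qquad \tau_j=Q_j-Q_j'-f(j)+f'(j),\qquad \mu(i,j)=\bar a(i,j)+\bar a'(i,j).$$

For each $e=(i,j)$ in $S$ this gives

$$\mu(e)s_i-\tau_i=\mu(e)s_j-\tau_j. \tag{10}$$

Call this common value $\psi(e)$. If two members $e,\tilde e$ of $S$ both have $z$ as an end, then

$$\psi(\tilde e)-\psi(e)=\big(\mu(\tilde e)-\mu(e)\big)s_z. \tag{11}$$

Note also that $\mu$ increases strictly along $S$, since each step adds a greatest element to the group or removes a least one.

We have $s_0=s_K=0$. Suppose the maximum of $s$ is positive, and let $x$ be the first index attaining it. Let $e=(i,x)$ be the last member of $S$ ending at $x$, and let $\tilde e$ be the first member beginning at $x$. Apply (11) to these two members, and also to each step of the staircase between them. Comparison shows that $s_x$ is an average, with positive weights, of the numbers $s_z$, where $z$ is the end left unchanged by each step.

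The first of these steps leads from $(i,x)$ to $(i,x+1)$, so one term is $s_i$ with $i<x$. This term is less than $s_x$ and no term is greater, which is impossible. Hence $s\le0$, and by symmetry $s\ge0$. Therefore $Y_j=Y_j'$ for all $j$, and $a=a'$. ∎
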